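\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\amp}{\mathrm{amp}}
\newcommand{\at}{\mathrm{at}}
\newcommand{\Prob}{\mathrm{Pr}}

\title{A Universal Technique for Certifying the Probabilistic\\ Guarantees of Linearizable Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jayanti, Jayanti, Yavuz, and Hernandez proved that an implementation is linearizable exactly when a set of atomic configurations, tracked along its runs, never becomes empty.
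We strengthen this theorem to a quantitative one.
We attach weights to the tracked configurations, and show that some weighting keeps the total weight at least $1/K$ {\em if and only if} using the implementation in place of an atomic object multiplies no client's worst-case failure probability by more than $K$.
The threshold may depend on the behavior so far, and the known theorems for linearizability and strong linearizability are two special cases.
The result covers every deterministic type and every implementation that flips no coins of its own, for strong adversaries and for failures witnessed by finite executions.
We deduce that the original non-emptiness invariant already limits the factor to an explicit number $K_n(m)\le n^m$, when $n$ processes share the object and at most $m$ operations begin before the client's last coin flip.
This number is optimal for all $n$ and $m$.
We also compute the exact factor for the Herlihy-Wing queue with one coin flip and $m\ge n$, and for Jayanti's snapshot with one fixed scanner and one fixed writer per component.
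\end{abstract}

\section{Introduction}

Programs for shared-memory multiprocessors are usually analyzed as if their data structures were atomic, and then run with implementations that are only linearizable \cite{HW}.
For the safety of a deterministic program, this substitution is harmless.
Many programs, however, draw hash seeds, sample elements, or break symmetry at random, and promise only that failure is unlikely.
Golab, Higham, and Woelfel discovered that linearizability does not preserve such promises, and introduced {\em strong linearizability}, which does \cite{GHW}.
Unfortunately, many well-known algorithms are not strongly linearizable, and for some objects and primitives no wait-free algorithm is \cite{DW,ACE}.
It is therefore important to be able to prove how much of a probabilistic guarantee survives.

\subsection{Understanding the Problem}

Suppose that process $p$ enqueues one item while process $q$ enqueues $t$ items.
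Then $q$ draws a uniformly random $i\in\{1,\dots,t+1\}$ and dequeues all the items.
Say that the program fails if $p$'s item is the $i$th to come out.
With an atomic queue, the position of that item is settled before $i$ is drawn, so the failure probability is at most $1/(t+1)$.
With the Herlihy-Wing queue, the scheduler can let $p$ reserve the first slot, and delay $p$'s write until just before the $i$th dequeue.
The program then always fails.

This queue can thus {\em amplify} a failure probability by a factor of $t+1$.
Could another program with as many operations before its one coin flip suffer more?
To rule this out, a prover must reason about every client, every notion of failure, and every adaptive scheduler.
We would like to replace that reasoning by the proof of an ordinary invariant.

\subsection{Our Work}

Our starting point is the {\em tracking technique} of Jayanti, Jayanti, Yavuz, and Hernandez \cite{JJYH}.
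They add to an implementation $\Ocal$ an auxiliary set $\M^*$ of atomic configurations.
Their main theorem \cite[Theorem 4.4]{JJYH} says that $\Ocal$ is linearizable if and only if $\M^*\ne\varnothing$ is an invariant.
A second theorem \cite[Theorem 6.1]{JJYH} says that $\Ocal$ is strongly linearizable if and only if some {\em partial tracker}, which may discard configurations, always holds exactly one.
For an algorithm that passes the first test and fails the second, neither theorem gives a probabilistic guarantee.

We let the tracked sets carry weights.
Weight can be divided or lost, but never created.
Whenever the client flips a coin, the weight of each set must be divided among its individual configurations.
We show that the total weight $W$ that a tracker can retain measures amplification exactly.

Throughout, types are deterministic as in \cite{JJYH}, coins are flipped by the client and not by the implementation, the adversary is strong, and events are witnessed by finite executions.

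\subsubsection{Our Contributions}

\begin{enumerate}
\item
We give a universal, sound, and complete method for bounding amplification (Theorem~\ref{thm:main}).
For every function $\theta$ from behaviors to $[0,1]$:
\begin{center}
\underline{$\Ocal$ amplifies probabilities by at most $1/\theta$ {\em iff} some weighted tracker has the invariant $W\ge\theta$.}
\end{center}
The invariant mentions no client, adversary, or probability distribution.
Taking $\theta=1$ before the first flip and $\theta=0$ afterwards gives the main theorem of \cite{JJYH}.
Taking $\theta\equiv1$ characterizes strong linearizability (Section~\ref{sec:extremes}).

\item
We strengthen the conclusion of the main theorem of \cite{JJYH} without changing its hypothesis (Theorem~\ref{thm:universal}).
If $n$ processes share $\Ocal$ and at most $m$ operations are invoked before the last flip, then:
\begin{center}
\underline{$\M^*\ne\varnothing$ is an invariant {\em iff} $\Ocal$ amplifies probabilities by at most $K_n(m)$.}
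\end{center}
Here $K_n(m)\le n^m$ is given by a recurrence.
It does not depend on the type, on the number of flips, or on the number of steps.
A single queue implementation for each $n$ attains it for all $m$.

\item
We analyze the two algorithms whose plain linearizability is verified in \cite{JJYH} (Section~\ref{sec:apply}).
For the Herlihy-Wing queue, we find the exact amplification with one flip and $m\ge n$.
With $d$ flips it is $\Theta(m^{(n-1)d})$ for fixed $n$ and $d$.
In particular, the example above is the worst possible.
For Jayanti's snapshot with one scanner and $c$ writers, each owning a component, the amplification is exactly $2^{(c-1)z}$ when at most $z$ scans overlap a flip.
\end{enumerate}

\section{Related Work}

Reasoning with sets of possible linearizations goes back to Herlihy and Wing \cite{HW}, and is related to the forward-backward simulations of Lynch and Vaandrager \cite{LV}.
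Schellhorn, Derrick, and Wehrheim gave a complete method based on backward simulation \cite{SDW}.
The tracking technique \cite{JJYH} has since had its metatheory mechanized by Kent et al.\ \cite{Kent}.
Zhang, Gregersen, and Tassarotti also mechanize it, in their work on the completeness of logical atomicity \cite{ZGT}.
None of these methods is quantitative.

Golab, Higham, and Woelfel showed that strong linearizability is what exact preservation of distributions against a strong adversary requires \cite{GHW}, and Attiya and Enea identified it with forward simulation \cite{AE}.
The case $\theta\equiv1$ of our theorem is in essence their result combined with \cite[Theorem 6.1]{JJYH}.
Qualitative conditions between the two notions of linearizability are studied in \cite{HHT,BLS,Wang}.

The closest quantitative work is by Attiya, Enea, and Welch \cite{AEW}.
They modify {\em tail strongly linearizable} algorithms by repeating an effect-free preamble and choosing one repetition at random.
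This shrinks the gap between the failure probabilities with the implemented object and with the atomic one.
We characterize how far apart those two probabilities can be for an arbitrary, unmodified algorithm.
We know of no earlier complete method for this, and of no earlier optimal bound that holds for all linearizable implementations.

Several ingredients are borrowed.
Relating a state to a distribution over states is the idea of probabilistic forward simulation \cite{LSV}.
Automata theory studies how to resolve nondeterminism online with several tokens \cite{KM,HIK} or at random \cite{HPT,Paul}.
Paying a factor for guessing an adversary's later choices is familiar from cryptographic reductions, and our use of the minimax theorem follows Yao's principle \cite{Yao}.
Section~\ref{sec:universal} uses Lowe's just-in-time linearization \cite{Lowe}, and a queue modeled on the interval timestamps of Dodds, Haas, and Kirsch \cite{DHK}.

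\section{Model and Definitions}

We use the model of \cite{JJYH}.
An object type has a transition function that maps a state, a process, and an operation with its argument to a new state and a response.
The function may be partial, as it is for dequeuing from an empty queue.
An {\em implementation} $\Ocal$ for a set of processes $\Pi$ consists of base objects and a procedure for each operation.
Its steps are {\em invocations}, {\em intermediate steps}, and {\em responses}.
Steps may be nondeterministic, but they are not randomized.

\subsection{Behaviors of an Implementation}

In the {\em generator} of $\Ocal$, any idle process may invoke any operation at any time.
We give the generator one more step, called a {\em flip}, which is always enabled and changes nothing.
It marks a moment at which a client could flip a coin, and it has no outcome.
A {\em run} is a finite execution of this generator.
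The {\em behavior} $\beta(R)$ of a run $R$ is its sequence of invocations, responses, and flips.

\subsection{Linearizability and the Full Tracker}

In the {\em atomic implementation}, each operation has a single intermediate step, its {\em linearization step}, which applies the transition function.
An {\em atomic configuration} records the object's state, the pending operations, and the responses of those pending operations that have linearized.
The initial one is $C_0$.

A {\em linearization} of $R$ is a run of the atomic implementation with behavior $\beta(R)$.
We call $\Ocal$ {\em linearizable} if every run has a linearization; it clearly suffices to consider flip-free runs.
We call $\Ocal$ {\em strongly linearizable} if linearizations $L(R)$ of the flip-free runs can be chosen so that $L(R)$ is a prefix of $L(R')$ whenever $R$ is a prefix of $R'$.

For a step $e$ and a set $M$ of atomic configurations, let $\Post_e(M)$ be the set of configurations reachable from $M$ as follows.
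\begin{itemize}[noitemsep]
\item If $e$ is an intermediate step or a flip: by zero or more linearization steps.
\item If $e$ is an invocation or a response: by that same event, with zero or more linearization steps before and after it.
\end{itemize}
For a flip, we regard the linearization steps as taking place before it.
For a sequence of steps $s$, we write $\Post_s$ for the composition.
The {\em full tracker} holds $\M^*(R)=\Post_R(\{C_0\})$.
By induction, this is the set of final configurations of linearizations of $R$, so it is the same variable as in \cite{JJYH}.
It is finite, since $R$ contains finitely many operations.

\subsection{Clients and Adversaries}

A {\em client} is a concurrent algorithm in which the processes of $\Pi$ may call $\Ocal$.
It may have further processes and further shared objects, but it accesses $\Ocal$ only through these calls.
A client step may flip a coin, that is, draw from a finitely supported distribution determined by the client's state.

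A {\em (strong) adversary} $A$ chooses the initial configuration.
Then, as a function of the entire execution so far, it either stops or chooses the next step.
It resolves all nondeterminism, but does not choose the outcomes of flips.
A {\em randomized adversary} may also use private randomness.

The {\em view} of an execution is obtained by erasing the intermediate steps and the variables of $\Ocal$.
It retains the client's initial state and steps, including the outcomes of flips, and all invocations and responses.
A finite view $v$ has a behavior $\beta(v)$, in which outcomes are forgotten.
We write $\Prob_{\Ocal,A}[v]$ for the probability that the view begins with $v$, and $\Prob_{\at,A}[v]$ when the atomic implementation replaces $\Ocal$.
An {\em event} $B$ is a prefix-free set of finite views, and its probability is the sum of theirs.
For a given client, put
\[
\Prob^{\max}_{\at}[B]=\sup_{A'}\Prob_{\at,A'}[B].
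\]

\subsection{Faithfulness and Amplification}

\begin{definition}[faithfulness]
Let $\theta$ map behaviors to $[0,1]$.
We call $\Ocal$ {\em $\theta$-faithful} if, for every client, adversary $A$, and event $B$,
\[
\sum_{v\in B}\theta(\beta(v))\,\Prob_{\Ocal,A}[v]\;\le\;\Prob^{\max}_{\at}[B].
\]
\end{definition}

\begin{definition}[amplification]
For a set $H$ of behaviors, $\amp(\Ocal,H)$ is the least $K\ge1$ such that
\[
\Prob_{\Ocal,A}[B]\le K\cdot\Prob^{\max}_{\at}[B]
\]
for every client, adversary $A$, and event $B$ whose views have behaviors in $H$.
It is $\infty$ if no such $K$ exists.
\end{definition}

Thus $\amp(\Ocal,H)\le K$ if and only if $\Ocal$ is $\theta$-faithful for the function $\theta$ that is $1/K$ on $H$ and $0$ elsewhere.

\begin{remark}
These bounds compose.
If a client uses several implementations with disjoint base objects, we can replace them by atomic ones one at a time, regarding the others as part of the client.
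The overall amplification is therefore at most the product of the individual ones.
\end{remark}

\section{Our Proof Technique for Faithfulness}

\subsection{The Weighted Tracker Augmentation}

\begin{definition}[weighted tracker]
A {\em weighted tracker} augments the generator with a finite list of {\em entries} $(M,x)$, where $M$ is a non-empty set of atomic configurations and $x>0$.
Initially the only entry is $(\{C_0\},1)$.
At a step $e$, each entry $(M,x)$ is replaced by zero or more {\em children} $(M_i,x_i)$, subject to three rules.
\begin{enumerate}[label=(T\arabic*),noitemsep]
\item $M_i\subseteq\Post_e(M)$ for each $i$.
\item $\sum_i x_i\le x$.
\item If $e$ is a flip, then each $M_i$ is a singleton.
\end{enumerate}
The children may be chosen as any function of the run so far, including $e$.
We write $W$, or $W(R)$ after a run $R$, for the total weight of the entries.
\end{definition}

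The behavior $\beta$ so far can be stored in another auxiliary variable, so $W\ge\theta(\beta)$ is an ordinary state predicate.
A tracker is {\em pure} if it always has either no entry or a single entry of weight $1$.
A pure tracker {\em survives} $R$ if $W(R)=1$.

A {\em lineage} of a run with steps $e_1,\dots,e_k$ is a sequence of non-empty sets $M_0=\{C_0\},M_1,\dots,M_k$ such that $M_i\subseteq\Post_{e_i}(M_{i-1})$, with $M_i$ a singleton whenever $e_i$ is a flip.
Each $M_i$ is contained in the corresponding value of $\M^*$, so a run has finitely many lineages.
Choosing predecessors backwards from $M_k$ gives the following.

\begin{observation}\label{obs:trace}
For each lineage of $R$, some linearization of $R$ is in the unique configuration of $M_i$ at every flip $e_i$.
\end{observation}

Trackers can also be specified by linear constraints.
Take a variable $y(R,\ell)\in[0,1]$ for each run $R$ and each lineage $\ell$ of $R$, and require
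\begin{equation}\label{eq:flow}
y(R,\ell)=1\ \text{ if $R$ has no steps},\qquad
\sum_{M}y(Re,\ell M)\le y(R,\ell)\ \text{ for each step $e$ extending $R$}.
\end{equation}

\begin{observation}\label{obs:flow}
Every solution of \eqref{eq:flow} defines a weighted tracker with $W(R)=\sum_\ell y(R,\ell)$, which has one entry for each lineage with $y(R,\ell)>0$.
Every pure tracker defines a $0/1$ solution, and convex combinations of solutions are solutions.
\end{observation}

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Let $\Ocal$ be an implementation of any deterministic type, and let $\theta$ be any function from behaviors to $[0,1]$.
The following are equivalent.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Some weighted tracker of $\Ocal$ has the invariant $W\ge\theta(\beta)$.
\item For every client and adversary $A$, there is a randomized adversary $A'$ such that
$\Prob_{\at,A'}[v]\ge\theta(\beta(v))\,\Prob_{\Ocal,A}[v]$ for all finite views $v$.
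\item $\Ocal$ is $\theta$-faithful.
\end{enumerate}
\end{theorem}

Completeness rests on a lemma that turns a distribution over runs into a client.
Cut a run immediately after each flip, and call the pieces its {\em segments}.
The first segment includes the initial configuration.
The last segment is flip-free and may be empty.

\begin{lemma}\label{lem:key}
Let $F$ be a finite set of runs with the same first segment, and let $\lambda$ be a probability distribution with support $F$.
There are a client, an adversary $A$, an event $B=\{v_R: R\in F\}$, and a pure tracker $T$ such that
\[
\beta(v_R)=\beta(R),\qquad \Prob_{\Ocal,A}[v_R]=\lambda(R),\qquad
\Prob^{\max}_{\at}[B]\le\lambda(\{R\in F: T\text{ survives }R\}).
\]
The views $v_R$ are distinct, and $T$ agrees with the full tracker before the first flip.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
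We prove three implications.

\medskip\noindent\underline{(a) implies (b).}
Along any run, define a random walk through the tracker's entries.
It starts at the initial entry, moves from $(M,x)$ to the child $(M_i,x_i)$ with probability $x_i/x$, and dies with the remaining probability.
This is well defined by (T2).
The walk reaches each entry with probability equal to its weight, so it is alive after $R$ with probability $W(R)$.

An execution $E$ of the client with $\Ocal$ projects to a run $R(E)$, by keeping the steps of $\Ocal$ and the flips.
The adversary $A'$ simulates an execution under $A$, and uses its private randomness to sample the walk along the projection.
It works in phases, each beginning at the start of the execution or just after a flip.
It maintains that, at the beginning of a phase, the real and simulated views are equal, and the walk is at an entry $(\{C\},x)$ where $C$ is the real atomic configuration.

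No coin is flipped inside a phase.
So $A'$ knows the simulated execution up to the next flip, or all of it if there is no next flip.
It samples the walk along this stretch in advance.
This includes the move at the closing flip, which does not depend on the outcome.
There are three cases.
\begin{itemize}
\item
{\em The walk survives the next flip.}
By (T3) it reaches a singleton $\{C'\}$.
Choosing predecessors backwards by (T1) yields atomic steps from $C$ to $C'$, in one block for each step of the projection.
Now $A'$ schedules these blocks, with the client's other steps in their simulated places.
This is possible because linearization steps do not affect the client, and the invocations and responses are the same.
The real flip then supplies the outcome of the simulated one, and the next phase begins.
\item
{\em The walk dies, or $A$ stops.}
Then $A'$ does the same from any configuration in the last entry reached.
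It reproduces the view up to, but excluding, the step at which the walk dies (or the whole view, if $A$ stops first), and stops.
\item
{\em The phase is infinite and the walk never dies.}
Consider the finite sequences of configurations that start at $C$, lie in the successive sets of the walk, and are linked by $\Post$.
They form a finitely branching tree with a node at every level that the walk reaches.
By K\"onig's lemma, one branch follows the entire walk, and $A'$ schedules it as before.
\end{itemize}
Let $\Prob_{\Ocal,A}[v]>0$.
Since $v$ records the outcomes of its flips, there is a unique shortest execution $E_v$ under $A$ with view $v$, and $\Prob_{\Ocal,A}[v]$ is the product of the probabilities of those outcomes.
The real view begins with $v$ whenever these outcomes occur and the walk is alive after $R(E_v)$.
The private randomness is independent of the client's coins, so
\[
\Prob_{\at,A'}[v]\ge W(R(E_v))\,\Prob_{\Ocal,A}[v]\ge\theta(\beta(v))\,\Prob_{\Ocal,A}[v].
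\]

\medskip\noindent\underline{(b) implies (c).}
Sum over $v\in B$.
Fixing the private randomness of $A'$ gives an ordinary adversary, so $\Prob_{\at,A'}[B]\le\Prob^{\max}_{\at}[B]$.

\medskip\noindent\underline{(c) implies (a).}
Fix a non-empty finite set $F$ of runs.
We claim that for every distribution $\lambda$ on $F$, some pure tracker $T$ satisfies
\begin{equation}\label{eq:response}
\lambda(\{R: T\text{ survives }R\})\ \ge\ \sum_{R\in F}\lambda(R)\,\theta(\beta(R)).
\end{equation}
Group the support of $\lambda$ by first segment.
For $\lambda$ conditioned on one group, Lemma~\ref{lem:key} and (c) give a pure tracker satisfying \eqref{eq:response}.
All these trackers agree with the full tracker before the first flip, and at that flip the first segment is known.
They therefore merge into one pure tracker, which proves the claim.

Now consider the following finite zero-sum game.
One player picks a set $S\subseteq F$ that is the set of runs in $F$ survived by some pure tracker.
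The other picks $R\in F$.
The first player receives $\mathbf 1[R\in S]-\theta(\beta(R))$.
By \eqref{eq:response} and the minimax theorem, some finite mixture of pure trackers survives each $R\in F$ with probability at least $\theta(\beta(R))$.
By Observation~\ref{obs:flow}, there is thus a solution of \eqref{eq:flow} that also satisfies
\begin{equation}\label{eq:threshold}
\sum_\ell y(R,\ell)\ge\theta(\beta(R))
\end{equation}
for all $R\in F$.

Each constraint in \eqref{eq:flow} and \eqref{eq:threshold} involves finitely many variables, and defines a closed subset of a product of copies of $[0,1]$.
We have shown that any finitely many of the constraints have a common solution.
By Tychonoff's theorem, all of them do.
Observation~\ref{obs:flow} turns this solution into the required tracker.
\end{proof}

The key lemma also gives lower bounds.
Call two runs {\em incompatible} if they share a prefix that ends in a flip, and no configuration occurs at that flip in linearizations of both.

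\begin{corollary}\label{cor:lower}
If there are $K$ pairwise incompatible runs with behaviors in $H$, then $\amp(\Ocal,H)\ge K$.
\end{corollary}

\begin{proof}
The runs have the same first segment.
By Observation~\ref{obs:trace}, no pure tracker survives two of them.
Lemma~\ref{lem:key} with uniform $\lambda$ gives an event of probability $1$ with $\Ocal$, and at most $1/K$ with the atomic implementation.
\end{proof}

\section{Linearizability and Strong Linearizability}\label{sec:extremes}

Both characterizations in \cite{JJYH} correspond to particular thresholds.

\begin{corollary}\label{cor:extremes}
Let $\theta_0$ be $1$ on flip-free behaviors and $0$ on all others.
\begin{enumerate}[noitemsep]
\item The conditions of Theorem~\ref{thm:main} hold for $\theta_0$ if and only if $\M^*\ne\varnothing$ is an invariant, that is, if and only if $\Ocal$ is linearizable.
\item They hold for $\theta\equiv1$ if and only if $\Ocal$ is strongly linearizable.
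\end{enumerate}
\end{corollary}

\begin{proof}
The set in every entry is contained in $\M^*$, so $W>0$ implies $\M^*\ne\varnothing$.
Conversely, if $\M^*$ is never empty, keep the entry $(\M^*,1)$ until the first flip.
This proves the first part.

If $L$ is a prefix-preserving choice of linearizations, keep the final configuration of $L(R)$ with weight $1$, leaving it unchanged at flips.
Conversely, if $W=1$ is an invariant, then every entry has a child at every step.
Always taking the first child gives a pure tracker that survives all runs.
Given a flip-free run with steps $e_1,\dots,e_k$, insert a flip after each step, and let $\{C_i\}$ be the set held at the $i$th flip.
Then $C_i\in\Post_{e_i}(\{C_{i-1}\})$.
Fix one witnessing sequence of atomic steps for each triple $(C_{i-1},e_i,C_i)$.
Concatenating these sequences gives prefix-preserving linearizations.
\end{proof}

Between these cases, an unweighted proof can be reused once the size of its set is bounded.
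A partial tracker in the sense of \cite{JJYH} starts with $\M'=\{C_0\}$, and at each step $e$ other than a flip replaces $\M'$ by a subset of $\Post_e(\M')$.

\begin{corollary}
If a partial tracker has the invariant $1\le|\M'|\le k$, then $\Ocal$ is $\theta$-faithful for $\theta(\beta)=k^{-d}$, where $d$ is the number of flips in $\beta$.
\end{corollary}

\begin{proof}
At a flip, leave $\M'$ unchanged and split each entry $(M,x)$ into the entries $(\{C\},x/k)$ for $C\in M$.
At any other step $e$, replace $M$ by the intersection of $\Post_e(M)$ with the new value of $\M'$, dropping empty sets.
By induction, the union of the entries' sets is $\M'$, and each entry has weight $k^{-d}$.
So (T2) holds and $W\ge k^{-d}$.
\end{proof}

\section{What Linearizability Alone Guarantees}\label{sec:universal}

Let $H_m$ be the set of behaviors in which every flip is preceded by at most $m$ invocations.
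There is no limit on the number of flips, or on the number of operations after the last flip.
Define $K_n(0)=1$ and, for $m\ge1$,
\begin{equation}\label{eq:K}
K_n(m)=\sum_{j=0}^{u-1}\frac{(u-1)!}{(u-1-j)!}\,K_n(m-1-j),\qquad\text{where } u=\min(n,m).
\end{equation}
By induction, $K_n(m)=m!$ for $m\le n$, and $K_2$ is the Fibonacci sequence $1,1,2,3,5,\dots$.
Also $1\le K_n(m)\le n^m$, because $\sum_{j\ge0}(n-1)^j/n^{j+1}=1$.

\begin{theorem}\label{thm:universal}
Let $\Ocal$ be an implementation of a deterministic type for $n$ processes, and let $m\ge0$.
Then $\M^*\ne\varnothing$ is an invariant if and only if $\amp(\Ocal,H_m)\le K_n(m)$.
Moreover, for each $n$ there is a deterministic linearizable queue implementation $\Qcal_n$ with $\amp(\Qcal_n,H_m)=K_n(m)$ for every $m$.
\end{theorem}

\subsection{The Tracker}

\begin{proof}[Proof of the equivalence]
If the amplification is finite, Theorem~\ref{thm:main} gives a tracker with $W>0$ on all flip-free runs.
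Hence $\M^*\ne\varnothing$ is an invariant.

For the converse, we define a tracker that does not depend on the code of $\Ocal$.
Before the $(m+1)$st invocation, each entry has the form $(\{C\},K_n(r)/K_n(m))$, where $m-r$ operations have been linearized on the way to that entry.
It is updated as follows.
\begin{itemize}[noitemsep]
\item An invocation is recorded in $C$. Intermediate steps and flips change nothing.
\item At a response by a process $\pi$ that has linearized in $C$, perform the response if its value is right, and drop the entry otherwise.
\item At a response by a process $\pi$ that has not linearized in $C$, consider every sequence $\alpha$ of distinct other pending operations that have not linearized.
Linearize $\alpha$, then $\pi$, and then perform the response.
If all this is legal, the result is a child of weight $K_n(r-1-|\alpha|)/K_n(m)$.
\end{itemize}
In the last case at most $\min(n,r)$ pending operations have not linearized, including that of $\pi$.
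So \eqref{eq:K} gives (T2).
From the $(m+1)$st invocation on, replace each set $M$ by $\Post_e(M)$ without changing its weight, dropping empty sets, and drop all entries at a flip.

Every entry has weight at least $1/K_n(m)$.
It remains to show that an entry exists after any linearizable run $R$ with $\beta(R)\in H_m$.
Take a linearization of $R$.
Postpone each linearization step until just before the earliest response among its own operation and the operations linearized after it, keeping the steps in order.
Delete the steps for which there is no such response; these form a suffix of the order.
No step moves past its own response, so the result is again a linearization.
Its linearization steps come in blocks, and each block immediately precedes the response of its last operation.
The rules above follow it up to the $(m+1)$st invocation.
After that $R$ has no flip, and $\Post$ follows it to the end.
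Theorem~\ref{thm:main} now gives $\amp(\Ocal,H_m)\le K_n(m)$.
\end{proof}

\subsection{A Queue That Attains the Bound}

We use a standard way of linearizing queues (compare \cite{HSV,DHK}), in a form that we will need again later.
We identify each enqueue with its {\em item}.

\begin{lemma}\label{lem:queue}
Consider a run of a queue implementation.
Suppose that each enqueue $x$ takes two designated intermediate steps $b(x)<c(x)$ before it can return.
Suppose that each dequeue, before it can return, takes one intermediate step that {\em removes} an item $x$, and that its response is the value of $x$.
Assume that no item is removed twice or before $c(x)$, and that
\begin{equation}\label{eq:fifo}
\text{if $c(x)<b(y)$ and $y$ is removed, then $x$ is removed earlier.}
\end{equation}
List the items for which $c(x)$ has occurred as $x_1,x_2,\dots$: first the removed ones in order of removal, then the others in order of $b$.
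Then $c(x_j)<b(x_i)$ implies $j<i$.
Moreover, we obtain a linearization by placing each dequeue at its removal step and each $x_i$ at the step $p_i=\min_{j\ge i}c(x_j)$, breaking ties by index.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:fifo} if $x_i$ is removed, and from the definition of the list otherwise.
It gives $b(x_i)<p_i\le c(x_i)$.
The $p_i$ are non-decreasing, so the enqueues take effect within their intervals and in the listed order.
The $i$th removal comes after $c(x_i)\ge p_i$, and hence finds $x_i$ at the head of the queue.
\end{proof}

The implementation $\Qcal_n$ has a single atomic base object, which stores items and the order of the steps applied to it.
An enqueue by $\pi$ creates an item $x$ owned by $\pi$ in a step $b(x)$, makes it visible in a step $c(x)$, and returns.
Write $x\prec y$ if $c(x)<b(y)$.
A dequeue by $\pi$ retries until some visible item remains.
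Then, in one step, it removes an item that is $\prec$-minimal among the remaining visible items.
It takes the minimal item owned by $\pi$ if there is one, and otherwise the one that became visible first.
This is deterministic, since the items of one process are totally ordered by $\prec$.
Minimality gives \eqref{eq:fifo}, so $\Qcal_n$ is linearizable.

\begin{proof}[Proof that $\amp(\Qcal_n,H_m)\ge K_n(m)$]
We build runs with $m$ enqueues of distinct values, together with a list of their items.
While $r>0$ of the $m$ enqueues are unfinished or not yet invoked, perform the following round.
\begin{enumerate}[noitemsep]
\item Let idle processes, in a fixed order, invoke enqueues and take their $b$ steps, until $u=\min(n,r)$ are pending.
\item Finish the pending enqueue $x$ of the least process that has one, and then flip.
\item Choose a sequence $\alpha$ of distinct pending enqueues, and finish them. Append $\alpha$ and then $x$ to the list.
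\end{enumerate}
Finally, for each item in list order, let its owner perform a dequeue alone.
By \eqref{eq:K}, the choices in step 3 give exactly $K_n(m)$ runs, all with behaviors in $H_m$.

If $x\prec y$, then $y$ began in a round after the one in which $x$ finished.
So the list extends $\prec$, and the dequeues return the items in list order.
Every linearization must therefore enqueue them in that order.

Two of these runs agree through some flip, and then choose different sequences $\alpha$ and $\alpha'$.
At this flip, $x$ has returned and no dequeue has begun.
If $w$ is the list from the earlier rounds, then the queue at the flip begins with $w\alpha x$ in any linearization of one run, and with $w\alpha'x$ in any linearization of the other.
Both cannot hold, since values are distinct.
The runs are thus pairwise incompatible, and Corollary~\ref{cor:lower} applies.
\end{proof}

\section{Applying the Technique}\label{sec:apply}

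Particular algorithms can be far better than the bound of Theorem~\ref{thm:universal}.

\subsection{The proof process}

To bound the amplification of an algorithm, we fix a linearization for each run, and count the possibilities that the future leaves open at each flip.

\begin{lemma}\label{lem:count}
Let $\Lambda$ assign a linearization to each run.
For each run $U$ that ends in a flip, let $N(U)\ge1$ have the following property.
Among the linearizations $\Lambda(R)$, for $R$ extending $U$, that are in a given configuration at the previous flip (if there is one), at most $N(U)$ configurations occur at the last flip of $U$.
Then some weighted tracker satisfies $W(R)\ge\prod_U 1/N(U)$, where $U$ ranges over the prefixes of $R$ that end in a flip.
\end{lemma}

\begin{proof}
Between flips, replace each set $M$ by $\Post_e(M)$, dropping empty sets.
At the flip $e$ that ends $U$, consider an entry $(M,x)$ that descends from $\{C\}$ at the previous flip, or from the initial entry if there is none.
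There are at most $N(U)$ candidate configurations for it.
Make each candidate that lies in $\Post_e(M)$ a singleton child of weight $x/N(U)$.
One chain of entries then follows $\Lambda(R)$, and it ends with the stated weight.
\end{proof}

\subsection{The Herlihy-Wing queue}

The algorithm \cite{HW} has a counter $X$, initially $1$, and an array $Q$ of initially empty slots.
An enqueue of $x$ obtains a slot by fetch-and-increment on $X$, which is its step $b(x)$.
It writes $x$ into that slot, which is its step $c(x)$, and returns.
A dequeue makes repeated {\em passes}.
A pass reads $X$, obtaining some $l$, and swaps $\bot$ into $Q[1],\dots,Q[l-1]$ in turn.
As soon as a swap removes an item, the dequeue stops swapping and returns it.

Condition \eqref{eq:fifo} holds.
Indeed, if $c(x)<b(y)$, then the pass that removes $y$ began after $x$ was written, and it found the lower slot of $x$ empty.

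Let $H_{m,d}$ consist of the behaviors in $H_m$ with at most $d$ flips.
For $p\ge0$ and $t\ge1$, define
\[
G(p,t)=\sum_{j=0}^{p}\binom pj\, t(t+1)\cdots(t+j-1).
\]
This counts the sequences that contain $t$ fixed items in a fixed order, contain any subset of $p$ optional items, and end with the last fixed item.

\begin{theorem}\label{thm:hw}
Let $\Ocal$ be the Herlihy-Wing queue for $n$ processes.
For $m\ge n$,
\[
\amp(\Ocal,H_{m,1})=G(n-1,\,m-n+1).
\]
For $d\ge1$ and $m\ge2dn$,
\[
G\bigl(n-1,\lfloor m/(2d)\rfloor-n+1\bigr)^d\ \le\ \amp(\Ocal,H_{m,d})\ \le\ G(n-1,\,m-n+1)^d.
\]
In particular, $\amp(\Ocal,H_{m,d})=\Theta(m^{(n-1)d})$ for fixed $n$ and $d$.
\end{theorem}

\begin{proof}
\underline{Upper bounds.}
Let $\Lambda$ be given by Lemma~\ref{lem:queue}.
Fix a run $U$ that ends in a flip and has at most $m$ invocations.
By Lemma~\ref{lem:count} and Theorem~\ref{thm:main}, it suffices to show that at most $G(n-1,m-n+1)$ configurations occur at this flip in the linearizations $\Lambda(R)$, for $R$ extending $U$.
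(For runs $U$ with more invocations, we may take $N(U)=|\M^*(U)|$.)

Let $S$ be the set of items written but not removed in $U$, and let $t=|S|$.
The dequeues linearized before the flip are determined by $U$.
The enqueues linearized before it form the shortest prefix of the list $x_1,x_2,\dots$ that contains every item written in $U$.
This prefix starts with the items removed in $U$.
So the configuration is determined by the remainder $w$ of the prefix.
If $S$ is empty, then so is $w$, and there is one configuration.
Otherwise, $w$ contains $S$ and ends with an item of $S$.

Let $e^*$ be the last write of an item of $S$.
Let $P$ be the set of items that obtained a slot before $e^*$ and are not written in $U$.
Let $D$ be the set of passes that began before $e^*$ and are still in progress at the end of $U$.
The members of $P$ and $D$ belong to distinct operations pending at $e^*$, none of which performs $e^*$.
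Hence $q=|P|+|D|$ satisfies $q\le n-1$ and $t+q\le m$.

An item that obtains its slot after $e^*$ comes after all of $S$ in the list, by Lemma~\ref{lem:queue}.
So $w$ contains only items of $S\cup P$.
Now consider the order of $S$ within $w$.
\begin{itemize}[noitemsep]
\item If a pass that began after $e^*$ removes an item of $S$, it removes the remaining one with the lowest slot.
\item Suppose a pass in $D$ is due to visit slot $j$ next at the end of $U$. If it removes an item of $S$, it removes the remaining one with the lowest slot at least $j$.
\item Items that are never removed are listed last, lowest slot first.
\end{itemize}
Thus the order of $S$ is determined once we specify, for each pass in $D$, either the position in this order of the item it removes, or that it removes no item of $S$.
There are at most $(t+1)^{|D|}$ orders, and so at most $(t+1)^{|D|}G(|P|,t)$ sequences $w$.

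We have $(t+1)G(p,t)\le G(p+1,t)$, because a new optional item can be omitted or inserted in at least $t$ places.
For $t\ge2$ we have $G(p,t)\le G(p+1,t-1)$, by regarding the first fixed item as optional.
Since $G$ is non-decreasing in $t$,
\[
(t+1)^{|D|}G(|P|,t)\le G(q,t)\le G(q,m-q)\le G(n-1,m-n+1).
\]

\medskip\noindent\underline{Lower bounds.}
Use distinct values throughout.
Let $n-1$ processes invoke enqueues, obtain their slots, and pause; theirs are the optional items.
Let the remaining process $\rho$ enqueue $t=m-n+1$ fixed items.
Then flip.

Choose any of the $G(n-1,t)$ sequences $w$, and treat its items in order.
For an optional item, let its owner finish, and then let $\rho$ dequeue alone.
For a fixed item, just let $\rho$ dequeue alone.
The optional items have the lowest slots, so the dequeues return $w$.
The last item of $w$ was enqueued before the flip, so in every linearization the queue begins with $w$ at the flip.
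No two of the sequences are prefixes of one another, as they all end with the same item.
The runs are therefore pairwise incompatible, and Corollary~\ref{cor:lower} gives the first claim.

For $d$ flips, perform $d$ such rounds with $\lfloor m/(2d)\rfloor$ enqueues each.
End each round by finishing the paused enqueues and emptying the queue.
There are at most $m$ operations in all.
Two runs whose choices first differ in round $i$ are incompatible at the $i$th flip.
Finally, $G(n-1,t)$ is a monic polynomial of degree $n-1$ in $t$, which gives the asymptotic claim.
\end{proof}

\subsection{Jayanti's snapshot}

We consider the single-writer, single-scanner algorithm of \cite{Jay} with fixed roles.
One process scans, and for $1\le i\le c$, writer $i$ writes component $i$.
(Fixed roles fit the model, since the effect of an operation may depend on its caller.)
Let $z(\beta)$ be the number of scans in $\beta$ during which a flip occurs.

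\begin{theorem}\label{thm:snapshot}
This implementation is $\theta$-faithful for $\theta(\beta)=2^{-(c-1)z(\beta)}$.
For every $z\ge0$, its amplification on $\{\beta: z(\beta)\le z\}$ is exactly $2^{(c-1)z}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:snapshot}.
\end{proof}

In contrast to the queue, this bound does not grow with the number of writes.

\section{Conclusion and Remarks}

Adding weights to the tracking technique yields invariants that certify exactly how far a strong adversary can exploit an implementation.
Any existing proof that $\M^*\ne\varnothing$ already certifies the bound $K_n(m)$, and a tracker tailored to an algorithm can certify much more.

Our proofs have not been mechanized.
Also, the completeness proof uses compactness, so it does not promise computable weights, although the trackers in Sections~\ref{sec:universal} and~\ref{sec:apply} use simple rational ones.
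It would be interesting to know when finite-memory trackers suffice, and whether similar invariants exist for weaker adversaries or for implementations that flip their own coins.

\appendix

\section{Proof of the Key Lemma for Weighted Trackers}\label{app:key}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write each run of $F$ as its sequence of segments $s_0s_1\cdots s_k$.
The non-empty prefixes of these sequences form a finite tree with root $s_0$.
A node is a leaf exactly when its last segment is flip-free, so the leaves correspond to the runs of $F$.
Let $\lambda(u)$ be the total probability of the leaves at or below the node $u$.

For an atomic configuration $C$, define $V(u,C)=\lambda(u)$ if $u$ is a leaf, and otherwise
\[
V(u,C)=\sum_{\text{children } us \text{ of } u}\ \max_{C'\in\Post_s(\{C\})}V(us,C'),
\]
where an empty maximum is $0$.
Let $V^*$ be the maximum of $V(s_0,C)$ over $C\in\Post_{s_0}(\{C_0\})$.

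\medskip\noindent\underline{The tracker.}
At a step $e$ other than a flip, $T$ replaces its set $M$ by $\Post_e(M)$, dropping it if empty.
At a flip $e$ that completes an inner node $u$, it keeps one configuration of $\Post_e(M)$ that maximizes $V(u,\cdot)$.
At any other flip, it drops its entry.
By induction from the leaves, if $T$ holds $\{C\}$ after an inner node $u$, then the leaves below $u$ that it survives have total probability $V(u,C)$.
So the runs of $F$ that $T$ survives have total probability $V^*$.

\medskip\noindent\underline{The client and its adversary.}
A shared register holds a node $u$, initially $s_0$.
While $u$ is not a leaf, an extra process repeats one step: it draws a child $us$ with probability $\lambda(us)/\lambda(u)$, and stores it in the register.
Before its $i$th call, each process $\pi\in\Pi$ reads the register.
It then invokes the $i$th operation that $\pi$ invokes in the run $u$, or halts if there is none.

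The adversary $A$ starts $\Ocal$ in the initial configuration of $s_0$, and always plays the last segment of the current node.
It lets each process read the register just before its invocation, and schedules the extra process for the flip.
It stops after playing the last segment of a leaf.
Each leaf $R$ is reached with probability $\lambda(R)$, and yields a view $v_R$ with $\beta(v_R)=\beta(R)$.
The views of two leaves differ in the outcome of a flip.
Hence they are distinct, $B=\{v_R:R\in F\}$ is prefix-free, and $\Prob_{\Ocal,A}[v_R]=\lambda(R)$.

\medskip\noindent\underline{The atomic bound.}
Fix any adversary for this client with the atomic implementation.
Suppose that it has produced the view that $A$ produces before the flip ending an inner node $u$.
Suppose also that this flip comes next, and that the atomic configuration is $C$.
We claim that the conditional probability of $B$ is at most $V(u,C)/\lambda(u)$.

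We argue by induction from the leaves.
The flip selects the child $us$ with probability $\lambda(us)/\lambda(u)$.
For $B$ to occur, the adversary must next produce exactly the invocations and responses of $s$.
If $us$ is a leaf, this requires $\Post_s(\{C\})\ne\varnothing$.
If $us$ is an inner node, the adversary must arrive at the next flip in some configuration $C'\in\Post_s(\{C\})$, and the induction hypothesis applies.
In both cases, the conditional probability of $B$ given this child is at most
\[
\max_{C'\in\Post_s(\{C\})}V(us,C')/\lambda(us).
\]
Averaging over the children proves the claim.
The same argument for the segment $s_0$, starting from $C_0$, gives $\Prob^{\max}_{\at}[B]\le V^*$.
\end{proof}

\section{Jayanti's Single-Writer Single-Scanner Snapshot}\label{app:snapshot}

\subsection{The Implementation}

There are two arrays of registers $A[1..c]$ and $B[1..c]$, and a Boolean register $X$.
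Initially $A$ holds the initial state and $X$ is false.
Each shared access below is a separate step.
\begin{itemize}
\item {\em Write of $v$ by writer $i$.}
Set $A[i]\gets v$.
Read $X$, and if it is true, set $B[i]\gets v$.
Return.
\item {\em Scan.}
Set $X\gets\mathit{true}$.
Clear each $B[i]$ to $\bot$.
Read each $A[i]$ into $a[i]$.
Set $X\gets\mathit{false}$.
Read each $B[i]$, and if it is not $\bot$, copy it into $a[i]$.
Return $a$.
\end{itemize}
Number the writes of each writer $1,2,\dots$, and regard the initial value as a write numbered $0$ that has already returned.
For a scan $S$ that finishes, let $e_S$ be its step $X\gets\mathit{false}$.
Let $h_i$ be the number of the last write to $A[i]$ before $e_S$, and let $k_i$ be the number of the write from which $S$ takes its $i$th value.
The following facts are the ones that underlie Jayanti's correctness argument \cite{Jay}.

\begin{lemma}\label{lem:scan}
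For each component $i$:
\begin{enumerate}[noitemsep]
\item $k_i\le h_i$.
\item $k_i\ge h$ if write $h$ wrote $A[i]$ before $S$ was invoked, or returned before $e_S$. In particular, $k_i\ge h_i-1$.
\item Once $e_S$ has occurred and write $h_i$ has returned, $k_i$ is determined by the run so far.
\end{enumerate}
\end{lemma}

\begin{proof}
A write numbered above $h_i$ reads $X$ after $e_S$.
While $S$ is pending, it therefore reads false and does not write $B[i]$.
This gives the first and third claims.

For the second, suppose first that write $h$ wrote $A[i]$ before $S$ cleared $B[i]$.
Then the value $S$ reads from $A[i]$, and every value written to $B[i]$ after the clearing, come from writes numbered at least $h$.
Otherwise, write $h$ wrote $A[i]$ after the clearing and returned before $e_S$.
It then read true and wrote $B[i]$, so $S$ reads from $B[i]$ a value numbered at least $h$.
\end{proof}

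\subsection{The Tracker}

We define $\Lambda$ for runs with no pending scan.
For any other run, let the scan finish alone, and cut the resulting linearization at the end of the original run.

The {\em deadline} of a scan $S$ is the first response that belongs either to $S$, or to a write numbered above $k_i$ by some writer $i$.
By Lemma~\ref{lem:scan}(2), the deadline comes after $e_S$.
Just before it, linearize each write $k_i$ that has not yet been linearized, and then $S$.
Linearize every other write just before its own response, and after $S$ if that response is the deadline.

This is a linearization.
Write $k_i$ was invoked before $e_S$, by Lemma~\ref{lem:scan}(1), so it is linearized within its interval and before $S$.
Any write of writer $i$ that is linearized before $S$ has either returned before the deadline, or is seen by $S$ or by an earlier scan.
In each case its number is at most $k_i$, by the definition of the deadline or by Lemma~\ref{lem:scan}(1,2).
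So $S$ receives the right response.

Now let $U$ be a run that ends in a flip.
Whether the deadline of a pending scan has occurred is determined by $U$.
Indeed, a write of writer $i$ that returns after $e_S$ is numbered at least $h_i$, so $k_i$ is known at that response by Lemma~\ref{lem:scan}(3).
There are three cases.
\begin{itemize}
\item
{\em No scan is pending, or its deadline has not occurred.}
All linearization steps before the flip are determined by $U$.
Take $N(U)=1$.
\item
{\em This is the first flip after the deadline of the pending scan.}
The deadline was a response of some writer $i$, so $k_i$ is known.
Every other $k_j$ is $h_j$ or $h_j-1$.
These numbers and $U$ determine all linearization steps before the flip.
Take $N(U)=2^{c-1}$.
\item
{\em This is a later flip in the same scan.}
Since the previous flip, $\Lambda$ has only linearized writes at their responses, when they had not linearized already.
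So the configuration at the previous flip determines the present one.
Take $N(U)=1$.
\end{itemize}
Lemma~\ref{lem:count} gives a tracker with the invariant $W\ge2^{-(c-1)z(\beta)}$.
By Theorem~\ref{thm:main}, this proves the faithfulness claim and the upper bound in Theorem~\ref{thm:snapshot}.

\subsection{The Matching Lower Bound}

Perform $z$ rounds of the following form, writing a fresh value every time.
\begin{enumerate}[noitemsep]
\item The scanner invokes a scan $S$ and runs until just before $e_S$.
\item Writers $1,\dots,c-1$ each invoke a write, write to $A$, and read true from $X$.
\item The scanner performs $e_S$. Writer $c$ performs an entire write. A flip occurs.
\item For a chosen set $J\subseteq\{1,\dots,c-1\}$, the writers in $J$ write to $B$. The scan finishes, and then all pending writes finish.
\end{enumerate}
The scan returns this round's values in exactly the components of $J$.
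It misses the write of writer $c$, which returned before the flip.
So in every linearization the scan is linearized before the flip, and the configuration at the flip records its response, which determines $J$.
The $2^{(c-1)z}$ runs are therefore pairwise incompatible.
Corollary~\ref{cor:lower} completes the proof of Theorem~\ref{thm:snapshot}. \qed

\end{document}
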